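# The width of MAS: how large must the tables be for a guaranteed accuracy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative approximation scheme (MAS) of Wexler and Meek keeps the tables of variable elimination small by means of $\epsilon$-decompositions, and returns an error bound with its estimate. We ask how many variables a table must hold before this bound can be made small, when every decomposition is chosen optimally. We show that the attainable bound is governed by a distance from the model to a Bayesian network, and use this to determine the answer for Ising models. Suppose there are $n$ variables and the couplings at each have total strength at most $\beta$. For every sufficiently small fixed error, the worst case requires $\exp(\Theta(\sqrt{\log n}))$ variables per table when $0<\beta\le1$, and $n^{\Theta(1)}$ when $\beta>1$. The lower bounds also apply to mini-bucket elimination.

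## 1 Introduction

Exact inference by variable elimination creates tables whose size is exponential in the induced width of the model. Several methods replace these tables by smaller ones while keeping a guarantee on the result. They include mini-buckets [4], approximate decomposition [10], and MAS [20]. In MAS the logarithm of a table is replaced by a sum of smaller functions within a factor $1+\epsilon$, and the local factors are combined into a bound on the log-likelihood.

This bound is known only after the computation, and the analysis in [20] does not say when it can be made small. Advance guarantees are known for other methods, for example on graphs that break into small pieces [8] or are well covered by trees [3]. For Ising models with a coupling matrix of small Frobenius norm, Jain, Koehler and Risteski [7] give guarantees for mean field and for a convex hierarchy.

In this paper we determine the worst-case table size of MAS on Ising models, up to constants in the exponent. Consider models with $n$ variables, degree at most $d$, and couplings satisfying $\sum_j|J_{ij}|\le\beta$. Let $w$ be the number of variables per table needed to guarantee a fixed small error on all of them. We prove that

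$$
\log w=\begin{cases}\Theta\big(\min\{\log d,\sqrt{\log n}\}\big)&\text{if }0<\beta\le1,\\ \Theta(\log n)&\text{if }\beta>1\text{ and }d\ge d_0(\beta).\end{cases}\tag{1}
$$

For weak couplings, $w$ grows polynomially with the degree and saturates long before the graph is dense. A table has $2^w$ entries, so even quasi-polynomial tables do not suffice, however small $\beta$ is. Above Dobrushin's threshold $\beta=1$, a constant degree already forces $w$ to be a power of $n$.

The proof rests on an equivalence between MAS and approximation by Bayesian networks. One-sided connections of this kind are known for mini-bucket bounds, through conditional entropy decompositions [6, 12] and importance sampling proposals [11]. We prove a two-sided version and a converse. Together they show that compounding decompositions, or choosing them during elimination, offers only a limited gain.

The closest work technically concerns the Sherali–Adams hierarchy [16] for Max-Cut, namely the lower bounds of Charikar, Makarychev and Makarychev [2] and the upper bounds of O'Donnell and Schramm [14]. We adapt ideas from both, along with Barvinok's interpolation method [1, 15], and prove the versions we need. In [2, 14] the sparsest graphs are the hardest. For MAS with weak couplings the hardest graphs have intermediate degree, and the lower bound uses local distributions built against each particular run.

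## 2 MAS and Bayesian Networks

Let $X_1,\dots,X_n$ take values $\pm1$, with any evidence absorbed into the potentials. We work with logarithms. A *table* is a strictly positive function on a set of variables, called its *scope*, which may be empty. A model is a collection of tables $\phi_j$ whose scopes cover the variables. We write

$$\Phi=\sum_j\phi_j,\qquad Z=\sum_xe^{\Phi(x)},\qquad a=\sum_j\min\phi_j .$$

The following definition collects the operations and error rules of [20, Sections 2 and 2.1].

**Definition 1 (run)** *A run maintains a pool of tables, each with an error $r\ge1$. It starts from the tables $\phi_j$ with $r=1$ and applies three operations in any order.*

- *Multiplication: replace several tables by their sum. Its scope is the union of their scopes, and its error is the largest of their errors.*
- *Summation: if $X_v$ occurs in just one table $\phi$, replace it by $\log\sum_{x_v}e^{\phi}$, with the same error.*
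- *$\epsilon$-decomposition: replace $\phi(W)$ by tables $\tilde\phi_l(W_l)$ such that $\bigcup_lW_l=W$ and $(1+\epsilon)^{-1}\phi\le\sum_l\tilde\phi_l\le(1+\epsilon)\phi$. Each gets $1+\epsilon$ times the error of $\phi$.*

*The run ends with a single constant $L$, whose error is the error of the run. The width of the run is the largest number of variables in a scope.*

We require the pieces to be positive because the rule for multiplication is not valid for terms of mixed sign. For disjoint scopes, as in the DynaDecomp algorithm of [20], positivity can always be arranged by moving constants between the pieces.

A *$k$-local distribution* $\mu$ assigns a distribution to every set of at most $k$ variables, consistently under marginalization [16]. It defines a linear functional $\mathbb E_\mu$ on multilinear polynomials of degree at most $k$. We use the following form of linear programming duality for such a polynomial $f$:

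**(D)** If $\mathbb E_\mu f>0$ for every $k$-local $\mu$, then $f$ is a sum of tables, one for each scope of size at most $k$.

Indeed, sums of nonnegative functions of at most $k$ variables form a polyhedral cone, whose dual consists of the nonnegative multiples of the functionals $\mathbb E_\mu$. So $f-\min_\mu\mathbb E_\mu f$ lies in the cone, and the positive minimum can be spread over all scopes.

A *$k$-network* is a strictly positive Bayesian network $Q=\prod_vq_v$ in which each family (a variable with its parents) has at most $k$ members. We assume throughout that the original scopes have size at most $k$.

**Definition 2 (directed gap)** *With $Q$ ranging over $k$-networks and $\mu$ over $k$-local distributions, let*

$$\Delta_k=\inf_{Q}\ \min_{c\in\mathbb R}\ \max_\mu\ \big|\mathbb E_\mu[\Phi-\log Q]-c\big| .$$

The gap does not increase with $k$, and is unaffected by adding a constant to $\Phi$.

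**Theorem 1** *A run of width at most $k$, with output $L$ and error $r$, defines a $k$-network $Q$ such that every $k$-local $\mu$ satisfies*

$$L/r\le\mathbb E_\mu[\Phi-\log Q]\le rL.\tag{2}$$

*Consequently $L/r\le\log Z\le rL$ and $\Delta_k\le\frac12(r^2-1)\log Z$.*

*Proof:* When $X_v$ is summed out of $\phi$, set $q_v=e^\phi/\sum_{x_v}e^\phi$. The other variables of $\phi$ are summed out later, so $Q=\prod_vq_v$ is a $k$-network.

Fix $\mu$. Give each table $\phi$ the mass $m_\phi=\mathbb E_\mu\phi>0$, and denote its error by $r_\phi$. The sums $\sum r_\phi m_\phi$ and $\sum m_\phi/r_\phi$ over the pool both start at $\mathbb E_\mu\Phi$. A multiplication or decomposition cannot decrease the first sum or increase the second. Summing out $X_v$ replaces $\phi$ by $\phi-\log q_v$, and so adds $-\mathbb E_\mu\log q_v\ge0$ to its mass. The first sum rises by at least this amount and the second by at most this amount. Their final values are $rL$ and $L/r$, which proves Eq. 2.

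Taking $\mu$ to be a point mass gives $e^{L/r}Q(x)\le e^{\Phi(x)}\le e^{rL}Q(x)$. Summing over $x$ gives the bounds on $\log Z$. Finally, $\Delta_k\le\frac12(r-1/r)L\le\frac12(r^2-1)\log Z$. ■

### 2.1 Removing Compounded Approximations

We call multiplications and $0$-decompositions *exact moves*.

**Lemma 1** *Suppose two pools cover the same variables, have the same sum, and have scopes of size at most $k$. Then exact moves of width at most $k$ turn one into the other.*

*Proof:* By splitting off small constant tables and multiplying, we can reach a pool with exactly one table $g_S$ for each scope $S$ of size at most $k$. Exact moves are reversible, so assume that both pools have this form, with tables $g_S$ and $g'_S$.

Write $g'_S-g_S=\sum_{T\subseteq S}c_{S,T}\chi_T$, where $\chi_T=\prod_{i\in T}x_i$. For each $T\subsetneq S$, transfer $c_{S,T}\chi_T$ from table $T$ to table $S$. Afterwards table $S$ differs from its target by a multiple of $\chi_S$. These differences sum to zero, so they all vanish.

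A transfer is a multiplication followed by a $0$-decomposition, provided both tables stay positive. All entries are bounded away from zero on the segment between the two pools. We may therefore make the transfers in $N$ rounds of relative size $1/N$, for large $N$. ■

**Theorem 2** *If $\Delta_k<a$ and $r>a/(a-\Delta_k)$, there is a run of width at most $2k$ and error at most $r$. All its inexact decompositions are applied to error-free tables, before any variable is summed out.*

*Proof:* Choose $\Delta_k<\Delta<a'<a$ with $a'/(a'-\Delta)\le r$. Choose $Q$ and $c$ so that $f=\Phi-\log Q-c$ satisfies $|\mathbb E_\mu f|<\Delta$ for every $k$-local $\mu$. By (D) there are tables with

$$\Delta+f=\sum_Sg_S,\qquad\Delta-f=\sum_Sg'_S .$$

The function $\Phi-a'$ is also a sum of tables. By Lemma 1 we can pass to a pool representing

$$\Phi=(\Phi-a')+\sum_S\frac{a'}{2\Delta}g_S+\sum_S\frac{a'}{2\Delta}g'_S .$$

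Scale the tables of the first sum by $1-\Delta/a'$ and those of the second by $1+\Delta/a'$. Each scaling is a decomposition with $1+\epsilon\le r$. The pool now sums to $\Phi-f=c+\log Q$.

The rest of the run is exact. Number the variables so that parents precede children, and let $\Psi_t=c+\sum_{u\le t}\log q_u$. Since $\Psi_n$ is a sum of tables on at most $k$ variables each, it has positive expectation under every $k$-local distribution.

Suppose the pool covers $X_1,\dots,X_t$ and sums to $\Psi_t$. Let $b_t=\max_{x_t}(-\log q_t)$, a function of the parents of $X_t$. Given a $2k$-local $\mu$ on $X_1,\dots,X_{t-1}$, set $x_t$ to a maximizer chosen as a function of its parents, and set all later variables to $1$. This defines a $k$-local $\mu'$ on all variables, and

$$\mathbb E_\mu[\Psi_{t-1}-b_t]=\mathbb E_{\mu'}\Psi_t\ge\mathbb E_{\mu'}\Psi_n>0 .$$

By compactness and (D), for small $\eta>0$ the function $\Psi_{t-1}-b_t-\eta$ is the sum of a pool on $X_1,\dots,X_{t-1}$ with scopes of size at most $2k$. Use Lemma 1 to reach this pool together with the table $\log q_t+b_t+\eta$. Summing out $X_t$ leaves a pool with sum $\Psi_{t-1}$. Induction completes the run. ■

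Put $B=(\log Z)/a\ge1$. If any run of width $k$ has error $1+\epsilon$ with $0<\epsilon B\le1/3$, the two theorems give a run of width at most $2k$ and error at most $1+4\epsilon B$ that makes all its approximations at the outset.

## 3 Applying MAS to Ising Models

Let $J$ be a real symmetric matrix with zero diagonal, and let $h\in\mathbb R^n$ be arbitrary. The *strength* of a matrix is its largest absolute row sum. The *degree* of $J$ is the maximum degree of the graph of its nonzero entries. We use the tables $1+|h_i|+h_ix_i$ and, for $J_{ij}\ne0$, the tables $2|J_{ij}|+J_{ij}x_ix_j$. Thus $a\ge n$ and

$$\Phi(x)=C_0+U(x)+h^\top x,\qquad U(x)=\tfrac12x^\top Jx,$$

where $C_0$ is a constant. The particular shifts are unimportant. We use only that $a=\Omega(n)$, and that $\log Z=O(n)$ when $h=0$ and the strength is bounded.

### 3.1 Weak Couplings and Small Degree

It is not enough here to approximate each true conditional by a local one. The individual errors would depend on all the variables, so $\mathbb E_\mu$ could not be applied to them. Instead we truncate in a way that preserves the chain rule.

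**Lemma 2** *For $0<\gamma<1$ and $\delta>0$ there is an integer $R\ge1$ such that every Ising model of strength at most $\gamma$ and degree at most $d$ has $\Delta_k\le\delta n$ for $k\ge(d+1)^R$.*

*Proof:* We first exclude complex zeros, using Weitz's recursion [19] in the manner of [13]. Choose $0<\theta\le\pi/8$ with $\gamma\tan\theta<\theta$. Then choose $0<\eta\le1/4$ so small that

$$\kappa=(1+\eta)\tan(\theta+\eta)+\eta$$

satisfies $\gamma\kappa\le\theta$. Let $\Omega=\{z:|\mathrm{Re}\,z|<1+\eta,\ |\mathrm{Im}\,z|<\eta\}$.

Consider couplings $zJ$, with $z\in\Omega$ and $J$ of strength at most $\gamma$, and complex fields $h$. Call this model *admissible* if $|\mathrm{Im}\,h_i|+\kappa\sum_j|J_{ij}|\le\theta$ for all $i$. Since $\eta\le\kappa$, admissibility survives deleting a variable $X_v$ and adding $\pm zJ_{vu}$ to the fields of any of its neighbors $u$.

We claim that an admissible model has a nonzero partition function, and that its parts $Z_v^\pm$ with $x_v=\pm1$ are nonzero and satisfy

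$$Z_v^+/Z_v^-=e^{2H},\qquad|\mathrm{Im}\,H|\le\theta,\qquad|H-h_v|\le2\sum_u|J_{vu}|.\tag{3}$$

We use induction on the number of variables. Apart from the factor $e^{\pm h_v}$, the quantity $Z_v^\pm$ is the partition function of the model without $X_v$, with the neighboring fields shifted by $\pm zJ_{vu}$. It is therefore nonzero. Change the shifts from minus to plus one at a time. The step at $u$ multiplies the partition function by

$$\frac{\cosh(H_u+zJ_{vu})}{\cosh(H_u-zJ_{vu})}=e^{2f_u},\qquad f_u=\frac{zJ_{vu}}2\int_{-1}^1\tanh(H_u+szJ_{vu})\,ds .$$

Here $H_u$ is given by Eq. 3 for the current smaller model with the field at $u$ unshifted.

For $|\mathrm{Im}\,y|\le\pi/4$ we have $|\tanh y|\le1$ and $|\mathrm{Im}\tanh y|\le\tan|\mathrm{Im}\,y|$. The arguments in the integral have imaginary part at most $\theta+\eta\le\pi/4$ in absolute value. Hence $|f_u|\le2|J_{vu}|$ and $|\mathrm{Im}\,f_u|\le\kappa|J_{vu}|$. So $H=h_v+\sum_uf_u$ satisfies Eq. 3, and the partition function $Z_v^-(1+e^{2H})$ is nonzero. This proves the claim.

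Return to real fields, and let $Z(z)=\sum_xe^{zU(x)+h^\top x}$. Fixing $x_1,\dots,x_{t-1}$ gives an admissible model. Let $H_t(z)$ be the value in Eq. 3 at $X_t$ in that model, and put

$$g_t(z)=x_tH_t(z)-\log(2\cosh H_t(z)).$$

This function is analytic on $\Omega$, and $g_t(1)$ is the log of the true conditional probability of $x_t$ given $x_1,\dots,x_{t-1}$. Counting both fixed and free neighbors, $|H_t(z)-h_t|\le2$. Since $|x_t-\tanh H|\le2$ on the strip, $|g_t(z)-g_t(0)|\le4$. The chain rule reads

$$\sum_tg_t(z)=zU(x)+h^\top x-\log Z(z).\tag{4}$$

The Taylor coefficient of order $m$ of $g_t$ at $0$ depends only on variables within distance $m$ of $X_t$. To see this, regard the couplings as separate indeterminates. The coefficient of a monomial is unchanged when the couplings outside it are set to zero. The conditional then involves only the component of $X_t$ in a graph with at most $m$ edges.

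Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$, and let $y_0=\psi^{-1}(1)$. For analytic $g$, let $Tg$ be the real part of the degree-$R$ Taylor polynomial of $g\circ\psi$, evaluated at $y_0$. The map $T$ is real-linear and uses only the coefficients of $g$ up to order $R$. Cauchy's estimates give

$$|Tg-\mathrm{Re}\,g(1)|\le\tau\sup_\Omega|g-g(0)|,\qquad\tau=\frac{|y_0|^{R+1}}{1-|y_0|}.$$

Choose $R$ with $5\tau\le\delta$. Put $N_t=\log\sum_{x_t}e^{Tg_t}$ and $\log q_t=Tg_t-N_t$. This defines a $k$-network $Q$. Each $N_t$ depends on at most $k$ variables, and $|N_t|\le4\tau$. Applying $T$ to Eq. 4 gives

$$\Phi-\log Q=\text{const}+(1-\alpha)U+\sum_tN_t,$$

where $\alpha$ is the value of $T$ on the identity function, so that $|1-\alpha|\le2\tau$. Since $|\mathbb E_\mu U|\le n/2$, we obtain $\Delta_k\le5\tau n$. ■

### 3.2 Reducing the Degree

Sampling edges reduces the degree, but we need the change to be small under every local distribution. The next lemma is a version of the spectral bound of O'Donnell and Schramm [14]. Its main step is an approximate Cauchy–Schwarz inequality, of the kind also studied in [9].

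**Lemma 3** *Let $A$ be a symmetric $n\times n$ matrix of strength at most $1$ and spectral norm $\|A\|$. Let $0<\delta<1$, and let $\ell$ be a power of two with $\sqrt n\,\|A\|^\ell\le(\delta/2)^\ell$. If $k\ge(2/\delta)^\ell+1$, then $|\mathbb E_\mu x^\top Ax|\le\delta n$ for every $k$-local $\mu$.*

*Proof:* Let $c_m=\mathbb E_\mu[x^\top A^mx]/n$ and $b=k-1$. The matrix $A^m$ has strength at most $1$. Choose $i$ uniformly. Given $i$, choose $b$ terms independently, each being $\mathrm{sign}((A^m)_{ij})x_j$ with probability $|(A^m)_{ij}|$ and $0$ with the remaining probability. At most $k$ variables are involved, including $x_i$, so we can draw their values from $\mu$. If $Y$ is the average of the terms, then

$$c_m^2=(\mathbb E\,x_iY)^2\le\mathbb E\,Y^2\le1/b+|c_{2m}| .$$

If $|c_1|>\delta$, induction gives $|c_m|\ge2(\delta/2)^m$ for $m=1,2,4,\dots,\ell$. This contradicts $|c_\ell|\le\frac1n\sum_{i,j}|(A^\ell)_{ij}|\le\sqrt n\,\|A\|^\ell$. ■

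**Lemma 4** *Fix $0<\delta<1$, let $n$ be large, and put $D=\exp\sqrt{\log n}$. For every $J$ of strength at most $1$ there is a coupling matrix $J'$, of strength at most $1+\delta$ and degree at most $2D$, such that $|\mathbb E_\mu x^\top(J-J')x|\le3\delta n$ for every $k$-local $\mu$ with $k\ge(2/\delta)^{4\sqrt{\log n}}+1$.*

*Proof:* Keep each edge independently with probability $p_{ij}=\min\{1,D|J_{ij}|\}$, and give it weight $J_{ij}/p_{ij}$. The entries that are random have magnitude at most $1/D$. By Chernoff bounds, the degree or strength condition fails with probability at most $2ne^{-\delta^2D/3}$.

We use the matrix Bernstein inequality [18]. It states that independent, centered, symmetric $n\times n$ matrices $M_e$ with $\|M_e\|\le\rho$ and $\|\sum_e\mathbb EM_e^2\|\le\sigma^2$ satisfy

$$\Pr\Big(\Big\|\sum_eM_e\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\sigma^2+2\rho t/3}\Big).$$

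The edge contributions to $J'-J$ satisfy these conditions with $\rho=\sigma^2=1/D$. Thus $\|J-J'\|\le D^{-1/3}$ except with probability $2n\exp(-D^{1/3}/3)$.

For large $n$ all three conditions hold together. Then $A=(J-J')/3$ has strength at most $1$ and $\|A\|\le(\delta/2)D^{-1/4}$. Apply Lemma 3 with a power of two $\ell\in[2\sqrt{\log n},4\sqrt{\log n})$. ■

### 3.3 Models of Large Girth

Local distributions like the following are constructed in [2] for sparse random graphs. We give a construction that assumes only large girth, because we need it for growing degrees and after arbitrary edge deletions.

**Lemma 5** *For $0<\xi<1$ there is a constant $C$ with the following property. Let $k\ge2$ and $R=\lceil C\log k\rceil$, and let $G$ be a graph of girth greater than $2R$ with edge signs $s_{uv}$. Then there is a $k$-local $\mu$ with $\mathbb E_\mu x_ux_v=\xi s_{uv}$ on every edge, under which any set of at most $k$ variables at pairwise distances greater than $R$ is uniformly distributed.*

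*Proof:* Define $\theta\in(0,1)$ by $\theta^2=\sin(\pi\xi/2)$. If $u,v$ are at distance $m\le R$, let $M_{uv}$ be $\theta^m$ times the product of the signs on the unique shortest path. Otherwise let $M_{uv}=0$. Put $K=\theta M+(1-\theta)I$. We show that the principal submatrix $K_S$ is positive definite whenever $|S|\le k$.

Let $G_S$ consist of $S$ and all paths of length at most $R$ between its members. It has $N\le k^2R$ vertices. By the girth condition, distinct non-backtracking walks of length at most $R$ from one vertex have distinct endpoints. So for $m\ge R$, at most $N^{\lceil m/R\rceil}\le N^{2m/R}$ such walks of length $m$ in $G_S$ start at any vertex. Choose $C$ so large that, for all $k\ge2$,

$$(k^2R)^{2/R}\le\theta^{-1/2}\qquad\text{and}\qquad\sum_{m>R}\theta^{m/2}\le1-\theta .$$

Let $A_m$ be the matrix of signed counts of non-backtracking walks of length $m$ in $G_S$, and let $\Lambda$ be the diagonal degree matrix of $G_S$. The series $F(t)=\sum_{m\ge0}t^mA_m$ converges uniformly on $[0,\theta]$. Appending one step to a walk gives $A_1^2=A_2+\Lambda$, and $A_mA_1=A_{m+1}+A_{m-1}(\Lambda-I)$ for $m\ge2$. Hence, as in [17],

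$$F(t)\big(I-tA_1+t^2(\Lambda-I)\big)=(1-t^2)I .$$

Thus $F(t)$ is symmetric and invertible throughout $[0,\theta]$. Since $F(0)=I$, continuity shows that $F(\theta)$ is positive definite. On $S$ its terms with $m\le R$ sum to $M_S$, and the remaining terms form a symmetric matrix of strength at most $1-\theta$. Therefore $M_S\succeq-(1-\theta)I$ and $K_S\succeq(1-\theta)^2I$.

Let $\mu$ assign to $S$ the law of the signs of a centered Gaussian vector with covariance $K_S$. These laws are consistent. An edge has correlation $\frac2\pi\arcsin(\theta^2s_{uv})=\xi s_{uv}$, and $K_S=I$ when all distances in $S$ exceed $R$. ■

The graphs we need come from the usual greedy argument (cf. [5]). Suppose $(D+1)^{2R}\le\sqrt n$, and take an edge-maximal graph $G$ on $n$ vertices with degree at most $D$ and girth greater than $2R$. Any two vertices of degree less than $D$ are within distance $2R$, since otherwise they could be joined. There are thus at most $\sqrt n$ of them, and $G$ has at least $(n-\sqrt n)D/2$ edges.

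Put $h=0$ and $J_{uv}=\beta s_{uv}/D$ on the edges of $G$. Over uniformly random signs, the mean of $Z$ is $e^{C_0}2^n\cosh(\beta/D)^{|E(G)|}$. Some choice of signs therefore satisfies

$$\log Z\le C_0+n\log2+\frac{\beta^2n}{4D}.\tag{5}$$

**Theorem 3** *Let $\beta>0$ and let $n$ be large.*

*(a) There is an absolute $c>0$ such that, for $2\le k\le\exp(c\sqrt{\log n})$, some graph of degree at most $D=4k^2$ has $\Delta_k\ge\beta n/16$ for $h=0$ and every choice of couplings $\pm\beta/D$.*

*(b) If $\beta>1$, there are $D,c',\zeta>0$ depending only on $\beta$ such that some model with $h=0$, strength at most $\beta$ and degree at most $D$ has $\Delta_k\ge\zeta n$ for $k=\lfloor n^{c'}\rfloor$.*

*Proof:* (a) Take $R$ from Lemma 5 with $\xi=1/2$. Then $(D+1)^{2R}=\exp(O(\log^2k))\le\sqrt n$ for small $c$. So the graph $G$ above exists, and has at least $3nD/8$ edges.

Let $Q$ be any $k$-network. At most $nk^2/2=nD/8$ pairs of variables share a family. Each pair is joined in $G$ by at most one path of length at most $R$. Delete one edge from each such path. At least $nD/4$ edges remain, and any two members of a family are now at distance greater than $R$. By the girth condition, so are the endpoints of every deleted edge.

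Apply Lemma 5 to the remaining graph. Every family is uniform under $\mu$, every deleted edge has correlation zero, and every remaining edge contributes $\beta/(2D)$ to $\mathbb E_\mu U$. With $\nu$ the uniform distribution, we get

$$\mathbb E_\mu[\Phi-\log Q]\ \ge\ \mathbb E_\nu[\Phi-\log Q]+\frac{\beta n}8\ \ge\ C_0+n\log2+\frac{\beta n}8 .\tag{6}$$

The first inequality proves (a). The second, used below, holds because cross-entropy is at least entropy.

(b) A sign with mean $b$ has entropy $\mathrm{Ent}(b)=\log2-b^2/2-O(b^4)$. Since $\beta>1$, we can choose $b,\xi\in(0,1)$ with

$$4\zeta:=\xi\beta b^2/2+\mathrm{Ent}(b)-\log2>0 .$$

Fix $D$ with $\beta^2/(4D)\le\zeta$, and take $R$ from Lemma 5. Now $(D+1)^{2R}=k^{O(1)}\le\sqrt n$ for small $c'$. Take $G$ as above, with signs satisfying Eq. 5.

Define $\mu$ by $x_i=\sigma_i\tau_i$, where $\sigma$ has the local distribution of Lemma 5 and the $\tau_i$ are independent signs of mean $b$, independent of $\sigma$. Then $\mathbb E_\mu U\ge\xi\beta b^2(n-\sqrt n)/2$.

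Let $Q$ be any $k$-network. Conditioned on $\sigma$ on the family of $X_v$ and on $\tau$ on its parents, $X_v$ has entropy $\mathrm{Ent}(b)$. Hence $-\mathbb E_\mu\log q_v\ge\mathrm{Ent}(b)$. With Eq. 5 this gives, for large $n$,

$$\mathbb E_\mu[\Phi-\log Q]\ge\log Z+2\zeta n .\tag{7}$$

The marginals of $Q$ also form a $k$-local distribution, and $\mathbb E_Q[\Phi-\log Q]\le\log Z$ by Jensen's inequality. Thus $\Delta_k\ge\zeta n$. ■

## 4 Results

Let $w(n,d,\beta,\epsilon)$ be the least $k$ such that every Ising model on $n$ variables, of degree at most $d$ and strength at most $\beta$, has a run of width at most $k$ and error at most $1+\epsilon$.

**Theorem 4** *For every $\beta>0$ there are $\epsilon_0>0$ and $d_0$ such that Eq. 1 holds for every fixed $0<\epsilon<\epsilon_0$, all large $n$, and $d\ge2$. The implied constants depend only on $\beta$ and $\epsilon$. In particular, with no restriction on the degree, $w=\exp(\Theta(\sqrt{\log n}))$ for $\beta\le1$ and $w=n^{\Theta(1)}$ for $\beta>1$.*

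*Proof:* The models of Theorem 3 have $\log Z\le(2+2\beta)n$. By Theorem 1, a run of width at most $k$ on such a model has

$$r^2-1\ge\frac{\Delta_k}{(1+\beta)n}.$$

For the values of $k$ in Theorem 3, the right side is at least a positive constant depending only on $\beta$. This determines $\epsilon_0$. Part (a) gives $w\ge\min\{\lfloor\sqrt d/2\rfloor,\lfloor\exp(c\sqrt{\log n})\rfloor\}$, and $w\ge2$ always holds. For $\beta>1$, take $d_0$ to be the degree in part (b), which gives $w>\lfloor n^{c'}\rfloor$. Exact elimination gives $w\le n$.

It remains to prove the upper bound for $\beta\le1$. Choose $0<\delta<1/4$ with $1/(1-4\delta)<1+\epsilon$. If $d\le\exp\sqrt{\log n}$ let $J'=J$, and otherwise take $J'$ from Lemma 4. The matrix $(1-\delta)J'$ has strength at most $1-\delta^2$ and degree at most $2\min\{d,\exp\sqrt{\log n}\}$.

Take $k$ large enough for Lemma 2 applied to this matrix, and for Lemma 4 if it was used. This is possible with $\log k=O(\min\{\log d,\sqrt{\log n}\})$. Passing from $J$ to $J'$ changes $\mathbb E_\mu U$ by at most $3\delta n/2$, and scaling by $1-\delta$ changes it by at most $\delta n$. The original model therefore has $\Delta_k\le4\delta n$. Since $a\ge n$, Theorem 2 gives a run of width at most $2k$ and error at most $1+\epsilon$. ■

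Theorem 4 concerns the guarantee that MAS reports, and its estimate may be more accurate than that guarantee. For methods that always approximate from above, the same models force an error in the estimate itself.

**Corollary 1** *Allow tables of either sign. In place of $\epsilon$-decompositions, allow any table to be replaced by functions on subsets of its scope whose sum is pointwise at least as large. For every $\beta>0$ there are models of strength at most $\beta$ on which every such computation of width at most $\exp(c\sqrt{\log n})$ returns $L\ge\log Z+\Omega(n)$. For $\beta>1$ this holds up to width $n^{c'}$.*

*Proof:* Define $Q$ as in Theorem 1. Under any $k$-local $\mu$, the total mass of the pool rises by $-\mathbb E_\mu\log q_v$ at each summation and never falls otherwise. Hence $L\ge\mathbb E_\mu[\Phi-\log Q]$. Now use Eqs. 5 and 6 with $k=\lfloor\exp(c\sqrt{\log n})\rfloor$, or Eq. 7. ■

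Maximizing a variable out of a mini-bucket is such a replacement. The corollary therefore covers the upper bounds of [4] under every elimination order and partition, with any exact redistribution of potentials between steps. It does not cover the weighted mini-buckets of [12].

Wexler and Meek exhibit a model on which MAS is nearly exact and variational methods can fail. The models in the first part of Corollary 1 give a comparison in the other direction. By Eq. 5, the mean-field lower bound from the uniform distribution is within $o(n)$ of $\log Z$, while MAS cannot guarantee an arbitrarily small error with tables of quasi-polynomial size.

Our upper bound measures table size only, since we have not bounded the number of exact moves in Lemma 1. The constants in Eq. 1, and their dependence on $\epsilon$, remain open.
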